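\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\gf}{\mathfrak{g}}
\newcommand{\hf}{\mathfrak{h}}
\newcommand{\PE}{\mathbb{E}^*}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title[Abelian representability up to polynomial overhead]{Up to Polynomial Overhead, a Finite Group Is Abelian Representable for Secret Sharing if and only if It Is Nilpotent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite group with a list of subgroups defines random variables, and hence an entropic vector. Thomas, Markin and Oggier proved that abelian groups reproduce all such vectors of two variables exactly when the group is nilpotent, and asked about more variables. Their characterization does not extend literally. We show that it does extend to perfect secret sharing with any number of parties, once a polynomial overhead is allowed. If a fixed group $G$ is nilpotent, every scheme built from subgroups of powers of $G$ can be replaced by a linear scheme of polynomially larger size. If $G$ is not nilpotent, it realizes with shares of bounded size some access structures on $n$ parties that require information ratio $2^{\Omega(n)}$ in all abelian groups. For every fixed $c$, such structures can be chosen to require exponential information ratio in all nilpotent groups of class at most $c$, whatever the primes involved and the length of the secret.
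\end{abstract}
\maketitle

\section{Introduction}

Let $K$ be a finite group with subgroups $K_0,K_1,\ldots,K_n$, where $n\ge1$, and write $\Nc=\{1,\ldots,n\}$. A uniformly random $g\in K$ gives random variables $X_i=gK_i$. For a set $\Ac$ of indices, their joint entropy is
\[
H(X_\Ac)=\log[K:K_\Ac],\qquad K_\Ac=\bigcap_{i\in\Ac}K_i,
\]
where $K_\emptyset=K$ and logarithms are in base $2$. These numbers form the {\it entropic vector} of the tuple $(K,K_0,\ldots,K_n)$. Chan and Yeung \cite{CY} showed that, after scaling, such vectors approximate the joint entropies of arbitrary finite random variables. Linear codes come from abelian groups, so one would like to know which groups can do more than abelian groups, and how much more.

Thomas, Markin and Oggier \cite{TMO} began this classification. They say that a tuple $(A,A_0,\ldots,A_n)$ with $A$ abelian {\it represents} $(K,K_0,\ldots,K_n)$ if the two entropic vectors are equal.

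\begin{thm}\cite{TMO}\label{thm:tmo}
Every pair of subgroups of a finite group can be represented in an abelian group if and only if the group is nilpotent.
\end{thm}

Their main question is whether nilpotent groups remain representable for any number of subgroups. Paajanen obtained a positive answer in the range of the Lazard correspondence.

\begin{thm}\cite{Pa}\label{thm:pa}
If a finite nilpotent group has class smaller than every prime dividing its order, then every tuple of its subgroups can be represented in an abelian group.
\end{thm}

Outside this range the answer is negative already in class two (Remark \ref{rem:square}). But the failure of an exact equality says little about coding power. For instance, the obstruction for non-nilpotent groups in Theorem \ref{thm:tmo} is a divisibility condition, and it disappears under scaling and approximation. We therefore measure the distance from abelian groups by a cost, treating one variable at a time.

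\begin{defn}
A tuple $(A,A_0,\ldots,A_n)$ {\it represents $(K,K_0,\ldots,K_n)$ at $0$} if the two give the same value of $H(X_0|X_\Ac)$ for every $\Ac\subseteq\Nc$, including $\Ac=\emptyset$.
\end{defn}

By the chain rule, representation in the sense of \cite{TMO} is representation at all indices by the same tuple. The entropies of a single variable given the others are the subject of secret sharing.

\begin{defn}
An {\it access structure} $\Gamma$ is a non-empty family of non-empty subsets of $\Nc$ that is closed under supersets. The tuple $(K,K_0,\ldots,K_n)$ is a (perfect) {\it scheme} for $\Gamma$ if $H(X_0)>0$ and
\[
H(X_0|X_\Ac)=\begin{cases}0&\text{if }\Ac\in\Gamma,\\ H(X_0)&\text{if }\Ac\notin\Gamma.\end{cases}
\]
Here $X_0$ is the {\it secret} and $X_i$ is the {\it share} of party $i\in\Nc$. The {\it size} of the scheme is $n+1+\sum_{i\in\Nc}H(X_i)$, and its {\it information ratio} is $\max_{i\in\Nc}H(X_i)/H(X_0)$. It is a {\it $G$-scheme} if $K$ is a subgroup of a direct power of $G$.
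\end{defn}

The $C_p$-schemes, for $p$ prime, are the linear schemes over $\F_p$ with secrets of any dimension. Since $H(X_0)\ge1$, a lower bound on the information ratio is also one on the size.

\begin{defn}
A finite group $R$ {\it polynomially represents} a finite group $G$ if there is a constant $C$ such that every access structure with a $G$-scheme of size $\sigma$ has an $R$-scheme of size at most $\sigma^C$. We call $G$ {\it polynomially abelian representable} if the same holds with schemes in arbitrary finite abelian groups in place of $R$-schemes.
\end{defn}

We prove the following results.
\begin{itemize}
\item
Nilpotent groups of class at most $c$ (Section \ref{sec:upper}): every tuple is represented at $0$ in an abelian group $A$, where for fixed $c$ the number $\log|A|$ is polynomial in $n$ and the joint entropy. For bounded class and exponent, schemes can be made linear at polynomial cost in size.
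\item
Lower bounds (Section \ref{sec:lower}): for every fixed $c$, we give linear information inequalities that hold in all nilpotent groups of class at most $c$. In these groups they force information ratio $2^{\Omega(n)}$ for explicit access structures, which depend on $c$.
\item
Classification (Section \ref{sec:class}): a finite group is polynomially abelian representable if and only if it is nilpotent. More precisely, a nilpotent group $R$ polynomially represents $G$ if and only if $G$ is nilpotent and every prime dividing $|G|$ divides $|R|$. In every other case the gap is exponential.
\end{itemize}

The lower bounds known to us for unrestricted secret sharing are polynomial \cite{Cs,Wi}. For linear schemes, superpolynomial bounds go back to \cite{BGW}, and to \cite{BBPT} for long secrets. The closest earlier work is that of Pitassi and Robere \cite{PR}, who combined the rank method \cite{Ra} with Nullstellensatz degree to obtain exponential bounds and exponential separations between characteristics. Abelian and homomorphic schemes and their entropy cones are compared in \cite{JK,Kh}. We know of no earlier superpolynomial bound on the information ratio that covers all $2$-groups of class two.

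Several ideas below are borrowed. For $c=1$, Section \ref{sec:lower} is essentially the argument of \cite{PR} with orders of groups in place of ranks. It uses an equality gadget as in \cite{dR} and the standard degree bound for Tseitin systems \cite{BGIP,Gr}. Composing schemes of different characteristics is due to Beimel and Ishai \cite{BI}. Linearizing polynomials of low degree is familiar from polynomial secret sharing \cite{BOP}, and the link between nilpotency and low degree appears for programs over groups in \cite{BST}. What we add is an integral polynomial certificate that works at all primes (Lemma \ref{lem:cert}), and an induction along the lower central series whose cost is linear in the entropy (Theorem \ref{thm:ineq}).

\section{Abelian Representability of Nilpotent Groups at One Variable}
\label{sec:upper}

We first record why something weaker than exact representation is needed.

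\begin{rem}\label{rem:square}
This example is the Mermin--Peres square \cite{Me}. Let $\xi,\zeta$ be anticommuting real $2\times2$ matrices with square $1$. The involutions $g_1=\xi\otimes1$, $g_2=1\otimes\xi$, $g_3=1\otimes\zeta$, $g_4=\zeta\otimes1$ generate a group of order $32$ and class two. Suppose that an abelian group represents the tuple of all its subgroups, and factor out the intersection of the representing subgroups. Distinct involutions $g$ then give distinct elements $a(g)$ of order two, and $a(gh)=a(g)+a(h)$ when $g\ne h$ commute. So $a$ takes the same value at $(g_1g_2)(g_3g_4)$ and $(g_1g_3)(g_2g_4)$. These two involutions differ by a sign, a contradiction.
\end{rem}

From now on $c\ge1$ and $\delta=c^c$. We write $\gamma_j$ for the terms of the lower central series, and $B=K_0\cap K_\Nc$. Call a tuple {\it reduced} if $K_0$ is the kernel of a homomorphism $\chi$ from $K$ onto an abelian group $S$. In that case
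\[
H(X_0|X_\Ac)=\log|\chi(K_\Ac)|.
\]

\begin{lem}\label{lem:layers}
Let $K$ be nilpotent of class at most $c$. There are $c$ reduced tuples, in subgroups of $K$ and each of joint entropy at most $\log[K:B]$, whose values of $H(X_0|X_\Ac)$ add up to that of $(K,K_0,\ldots,K_n)$ for every $\Ac\subseteq\Nc$.
\end{lem}

\begin{proof}
Put $K^{(j)}=K_0\gamma_j(K)$, so that $K^{(1)}=K$ and $K^{(c+1)}=K_0$. Since $\gamma_j(K)$ is central modulo $\gamma_{j+1}(K)$, the derived subgroup of $K^{(j)}$ lies in $K^{(j+1)}$. For $1\le j\le c$, take the group $K^{(j)}$ with the subgroups $K^{(j+1)},K^{(j)}\cap K_1,\ldots,K^{(j)}\cap K_n$. All of them contain $B$, and
\[
[K_\Ac:K_\Ac\cap K_0]=\prod_{j=1}^c\,[K_\Ac\cap K^{(j)}:K_\Ac\cap K^{(j+1)}].\qedhere
\]
\end{proof}

We use the Mal'cev correspondence in the following form \cite[Chapters 9--10]{Khu}. Let $L$ be the free nilpotent Lie algebra of class $c$ over $\Q$ on $d$ generators. It is a group under the Baker--Campbell--Hausdorff product, in which $x^k=kx$. The $d$ generators generate a free nilpotent group $F\subset L$ of class $c$. A product of any number of elements is a fixed rational combination of their Lie brackets of length at most $c$.

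Every homomorphism $F\to\Q/\Z$ is the reduction of a linear form $\psi:L\to\Q$. To obtain one, lift the values at the generators and let $\psi$ vanish on $[L,L]$. We call $\psi$ a {\it lift}.

\begin{lem}\label{lem:cert}
Let $F_1,\ldots,F_r$ be subgroups of $F$ that contain all $e$-th powers, where $e\ge1$, and put $\nu=\delta!\,e^\delta$. Let $\psi$ be a linear form on $L$ that takes integer values on $\bigcap_iF_i$. Then there are polynomials $Z_i(x,x_1,\ldots,x_r)$ on $L^{r+1}$, for $1\le i\le r$, of degree at most $\delta$, such that
\begin{enumerate}
\item $Z_i=0$ whenever $x_i=x$;
\item $\psi(x)-\sum_iZ_i$ takes integer values on $F\times F_1\times\cdots\times F_r$;
\item $\nu Z_i$ takes integer values on $F^{r+1}$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume $r\ge1$. Let $\gf=L^r$, let $\hf$ be its diagonal subalgebra, and let $\Pi=F_1\times\cdots\times F_r\subset\gf$. We construct a polynomial retraction of $\Pi$ onto $\Pi\cap\hf$.

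Put $\hf_j=\hf+\gamma_j(\gf)$, so that $\hf_1=\gf$ and $\hf_{c+1}=\hf$. We have $[\hf_j,\hf_j]\subseteq\hf_{j+1}$. Hence $\hf_j$ is a subgroup, and the linear projection $\hf_j\to\hf_j/\hf_{j+1}$ is a group homomorphism. The group $\Pi\cap\hf_j$ is finitely generated, being a subgroup of the finitely generated nilpotent group $F^r$. Its image in $\hf_j/\hf_{j+1}$ is therefore free abelian of finite rank. Choose $u_1,\ldots,u_k\in\Pi\cap\hf_j$ that map to a basis of this image. Choose linear forms $t_1,\ldots,t_k$ on $\gf$ that vanish on $\hf_{j+1}$ and are dual to $u_1,\ldots,u_k$. Using the group product, define
\[
\tau_j(g)=g\cdot\bigl(-t_1(g)u_1\bigr)\cdots\bigl(-t_k(g)u_k\bigr).
\]
Each factor is linear in $g$, so $\tau_j:\gf\to\gf$ is polynomial of degree at most $c$. It fixes $\hf$ pointwise. For $g\in\Pi\cap\hf_j$ the numbers $t_a(g)$ are integers, and $\tau_j(g)\in\Pi\cap\hf_{j+1}$.

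Thus $\tau=\tau_c\circ\cdots\circ\tau_1$ has degree at most $\delta$, fixes $\hf$, and maps $\Pi$ into the diagonal copy of $\bigcap_iF_i$. Let $Z(g)$ be the value of $\psi$ at the first component of $\tau(g)$. Then $Z(\Pi)\subseteq\Z$ and $Z(x,\ldots,x)=\psi(x)$. The polynomials
\[
Z_i=Z(x_1,\ldots,x_{i-1},x,x,\ldots,x)-Z(x_1,\ldots,x_{i-1},x_i,x,\ldots,x)
\]
satisfy (1). Their sum is $\psi(x)-Z(x_1,\ldots,x_r)$, which gives (2).

For $g\in F^r$ and $k\in\Z$ we have $ekg\in\Pi$. So $f(k)=Z(ekg)$ is an integer-valued polynomial of degree at most $\delta$, and $\delta!f$ has integer coefficients. Hence $\nu Z(g)=\nu f(1/e)\in\Z$, which gives (3).
\end{proof}

The degree bound does not depend on the number of subgroups, the number of generators or the exponent. This is what makes the next theorem possible.

\begin{thm}\label{thm:rep}
Let $K$ be a finite nilpotent group of class at most $c$, and let $m=H(X_0,\ldots,X_n)$. Then $(K,K_0,\ldots,K_n)$ is represented at $0$ in an abelian group $A$ with
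\[
\log|A|\le(n+m+2)^{(c+3)c^c}.
\]
The exponent of $A$ divides $\delta!\,\exp(K)^\delta$.
\end{thm}

\begin{proof}
Suppose first that the tuple is reduced, with $\chi:K\to S$. Choose a chain $B=B_0<\cdots<B_d=K$ in which each term is normal of prime index in the next. Then $d\le m$, and $g^{[K:B]}\in B$ for all $g\in K$. So $B$ contains all $e$-th powers, where $e=\gcd(\exp(K),[K:B])\le2^m$.

Map the free nilpotent group $F$ on $d$ generators to $K$ by sending the $j$-th generator into $B_j\setminus B_{j-1}$. The image meets every left coset of $B$. Let $F_i$ be the preimage of $K_i$, and regard $\chi$ as a map on $F$. Since $B\le K_\Ac\cap\ker\chi$, we have $\chi(F_\Ac)=\chi(K_\Ac)$ for all $\Ac\subseteq\Nc$.

Put $\Omega=F\times F_1\times\cdots\times F_n$ and $\nu=\delta!\,e^\delta$. Consider the functions $\Omega\to\nu^{-1}\Z$ given by polynomials of degree at most $\delta$ on $L^{n+1}$. Since $\dim L\le(m+1)^c-1$, they span a rational vector space of dimension at most
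\[
\Delta=\bigl((n+1)(m+1)^c\bigr)^\delta.
\]
Evaluation at finitely many points shows that they form a free abelian group of rank at most $\Delta$. Let $\Ec$ be the group of their reductions modulo $\Z$. Its exponent divides $\nu$, and $|\Ec|\le\nu^\Delta$.

For $i\in\Nc$, let $\Ec_i\le\Ec$ consist of the functions that vanish wherever $x_i=x$. Let $\Ec_0$ consist of the functions $\lambda(\chi(x))$ with $\lambda\in\mathrm{Hom}(S,\Q/\Z)$. These belong to $\Ec$, because they have lifts and $eS=0$. We claim that
\begin{equation}\label{eq:span}
\lambda\chi\in\sum_{i\in\Ac}\Ec_i\quad\Longleftrightarrow\quad\lambda\text{ vanishes on }\chi(K_\Ac).
\end{equation}
For the forward direction, take $x\in F_\Ac$ and evaluate at a point of $\Omega$ with $x_i=x$ for all $i\in\Ac$. For the converse, apply Lemma \ref{lem:cert} to the subgroups $F_i$ with $i\in\Ac$ and a lift of $\lambda\chi$.

Let $A=\mathrm{Hom}(\Ec,\Q/\Z)$, and let $A_i$ be the annihilator of $\Ec_i$. By duality and \eqref{eq:span},
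\[
[A_\Ac:A_\Ac\cap A_0]=\Bigl[\Ec_0:\Ec_0\cap\sum_{i\in\Ac}\Ec_i\Bigr]=|\chi(K_\Ac)|.
\]
So $(A,A_0,\ldots,A_n)$ represents the tuple at $0$.

For a general tuple, take the direct product of these representations over the $c$ tuples of Lemma \ref{lem:layers}. Then $\log|A|\le c\,\delta(\log\delta+m)\Delta$. The stated bound follows from $\Delta\le(n+m+2)^{(c+1)\delta}$ and
\[
c\,\delta(\log\delta+m)\le\delta^3(m+1)\le3^\delta(m+1)\le(n+m+2)^{2\delta}.\qedhere
\]
\end{proof}

When the exponent is bounded, we can pass further to a vector space.

\begin{pro}\label{pro:linear}
Let $(A,A_0,\ldots,A_n)$ be a scheme for $\Gamma$ with $A$ abelian, and let $p$ be a prime dividing $[A:A_0]$. Then $\Gamma$ has a scheme in an $\F_p$-vector space of dimension at most $(1+\log|A|)^{\exp(A)}$.
\end{pro}

\begin{proof}
Replace every group by its Sylow $p$-subgroup, and then enlarge $A_0$ to a subgroup of index $p$. Both steps leave a scheme for $\Gamma$. Let $p^k$ be the exponent, and put $P=p^{k-1}$. Write $A$ as a quotient of $\Z^d$ with $d\le\log|A|$. Let $\Lambda_i$ be the preimage of $A_i$, and let $\chi:\Z^d\to\F_p$ have kernel $\Lambda_0$.

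Let $\Ec$ be the space of reductions modulo $p$ of the integer-valued polynomials on $\Z^d$ of degree at most $P$. Its dimension is at most $(d+1)^P$. Let $\Ec_0=\F_p\chi$, and for $i\in\Nc$ let $\Ec_i$ be the subspace vanishing on $\Lambda_i$. As in the previous proof, the annihilators of these subspaces form the required scheme, provided that $\chi\in\sum_{i\in\Ac}\Ec_i$ exactly when $\Ac\in\Gamma$.

If $\Ac\notin\Gamma$, then $\chi$ does not vanish on $\Lambda_\Ac$, so it is not in the sum. Suppose that $\Ac\in\Gamma$, say $\Ac=\{1,\ldots,r\}$. By duality for finite abelian groups, $P\chi\equiv\lambda_1+\cdots+\lambda_r\pmod{p^k}$ for integer linear forms $\lambda_i$ with $\lambda_i(\Lambda_i)\subseteq p^k\Z$. By Lucas' theorem, $\binom xP\bmod p$ depends only on $x\bmod p^k$, and $\binom{Ps}P\equiv s\pmod p$. Therefore
\[
\chi\equiv\sum_{i=1}^r\left[\binom{\lambda_1+\cdots+\lambda_i}{P}-\binom{\lambda_1+\cdots+\lambda_{i-1}}{P}\right]\pmod p,
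\]
and the $i$-th term lies in $\Ec_i$.
\end{proof}

\section{Information Inequalities for Nilpotent Groups of Bounded Class}
\label{sec:lower}

Theorem \ref{thm:rep} transfers lower bounds on size from abelian groups to nilpotent groups. It does not transfer bounds on the information ratio, because its overhead grows with the length of the secret. In this section we prove such bounds directly.

There are $h>0$ and arbitrarily large simple cubic graphs in which every set $U$ of at most half of the vertices has at least $h|U|$ outgoing edges \cite{HLW}. Fix such a graph, with $N$ edges, and let $\varepsilon=\min(h/4,1)$. If a set $J$ of at most $\varepsilon N$ edges is deleted, some component contains more than half of the vertices. Otherwise, summing over the components would give $2|J|\ge h\cdot2N/3$. We call it the {\it large component} for $J$.

\begin{defn}
Let $q$ be a prime and $r\ge1$. Attach an unknown vector $Y_a\in\F_q^r$ to each edge $a$. For every vertex $v$, every choice of linear forms $\phi_a$ for the three edges at $v$, and every $\beta\in\F_q$, introduce a party labeled by the equation
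\[
\sum_{a\ni v}\phi_a(Y_a)=\beta.
\]
The access structure $\Gamma_q$ consists of the sets of parties whose equations have no common solution.
\end{defn}

There are $\frac23Nq^{3r+1}$ parties. We will choose $r$ in terms of $q$ and $c$ alone.

\subsection{Local maps and flows}

A function on a product $\Sigma^N$ is a {\it $D$-junta} if it depends on at most $D$ coordinates. A function with values in an abelian group has {\it degree} at most $D$ if it is a sum of $D$-juntas. A function with values in any group is {\it $D$-local} if it is a pointwise product of $D$-juntas, with any number of factors.

Orient the edges, and fix $\beta_v\in\F_q$ with $\sum_v\beta_v=1$. Say that $z\in\F_q^N$ {\it satisfies} the vertex $v$ if its net flow out of $v$ is $\beta_v$. No $z$ satisfies all vertices. The next lemma is the usual construction of a fictitious solution \cite{BGIP,Gr}, with its denominators recorded.

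\begin{lem}\label{lem:pseudo}
There is a $\Q$-linear form $\PE$ on the functions $\F_q^N\to\Q$ of degree at most $\varepsilon N$ such that
\begin{enumerate}
\item $\PE1=1$, and $\PE f\in\Z[1/q]$ if $f$ takes integer values;
\item $\PE f=0$ if $f$ has degree at most $\varepsilon N-3$ and, for some vertex $v$, vanishes at all $z$ that satisfy $v$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\mu_u$ be the uniform distribution on the $z$ that satisfy every vertex except $u$. The graph is connected, so these form a non-empty affine space, whose size is a power of $q$. If a path from $u$ to $u'$ avoids a set $J$ of edges, then adding a unit flow along it, in the appropriate direction, carries $\mu_u$ to $\mu_{u'}$ without changing $z_J$. For $|J|\le\varepsilon N$, the distribution of $z_J$ is thus the same for all $u$ in the large component. Call it $\mu^J$. The large component for $J$ lies in the large component for any subset of $J$, so these distributions are consistent under taking marginals.

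The indicators of the events $z_J=\zeta$, where $\zeta$ has no zero entry, form a $\Z$-basis of the integer-valued functions on $\F_q^N$. A function of $z_J$ involves only the basis elements belonging to subsets of $J$. Define $\PE$ on the basis elements with $|J|\le\varepsilon N$ by $\mu^J(\zeta)$. Then (1) holds, and by consistency $\PE$ agrees with expectation under $\mu^J$ on all functions of $z_J$.

For (2), let $\iota$ be the indicator that $v$ is not satisfied. Then $f=f\iota$ is a sum of terms $f'\iota$, each a function of $z_J$ for a set $J$ of at most $\varepsilon N$ edges that includes the edges at $v$. The vertex $v$ is not in the large component for $J$, so $\iota=0$ almost surely under $\mu^J$.
\end{proof}

Together with Lemma \ref{lem:cert}, this produces an actual element of an intersection of subgroups.

\begin{pro}\label{pro:local}
Let $K$ be a finite nilpotent group of class at most $c$, with a subgroup $K_v$ for every vertex $v$. Let $\chi:K\to S$ be a homomorphism to a finite abelian group of order prime to $q$. Suppose that $c\,\delta(D+1)+3\le\varepsilon N$. Let $g:\F_q^N\to K$ be $D$-local, with $\chi(g(z))=s$ for all $z$, and with $g(z)\in K_v$ whenever $z$ satisfies $v$. Then $s\in\chi(\bigcap_vK_v)$.
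\end{pro}

\begin{proof}
Let $\lambda:S\to\Q/\Z$ be a homomorphism vanishing on $\chi(\bigcap_vK_v)$. It suffices to show that $\lambda(s)=0$. Write $K$ as a quotient of a finitely generated free nilpotent group $F\subset L$ of class $c$. Let $F_v$ be the preimage of $K_v$, let $\psi$ be a lift of $\lambda\chi$, and let $Z_v$ be the polynomials of Lemma \ref{lem:cert}.

Lifting each junta in $g$ gives a $D$-local lift $\tilde g:\F_q^N\to F$. For each vertex $v$, fix an edge at $v$, and let $\sigma_v(z)$ be obtained from $z$ by resetting the value on that edge so that $v$ is satisfied. The map $\tilde g_v=\tilde g\circ\sigma_v$ is $(D+1)$-local and takes all its values in $F_v$. It agrees with $\tilde g$ wherever $v$ is satisfied.

By the Baker--Campbell--Hausdorff formula, $\tilde g$ and the $\tilde g_v$ have degree at most $c(D+1)$ as maps into the vector space $L$. Hence
\[
f_v(z)=Z_v\bigl(\tilde g(z),(\tilde g_u(z))_u\bigr)
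\]
has degree at most $c\,\delta(D+1)$, and it vanishes wherever $v$ is satisfied. Let $\alpha\in\Q$ represent $\lambda(s)$. Since $\psi(\tilde g(z))\equiv\alpha\pmod\Z$, the function $\alpha-\sum_vf_v$ takes integer values. Applying $\PE$ gives $\alpha\in\Z[1/q]$. The order of $\lambda(s)$ is therefore a power of $q$. It also divides $|S|$, so $\lambda(s)=0$.
\end{proof}

\subsection{Lowering the degree}

The following counting argument will make maps local. Write $[M]=\{1,\ldots,M\}$. For $x,y\in[M]^T$, let $\pi_x(y)\in\{0,1\}^T$ mark the coordinates where $y$ differs from $x$. Write $u\perp x$ if $u$ differs from $x$ in every coordinate. For $u\perp x$ and $b\in\{0,1\}^T$, let $y(x,u,b)$ agree with $x$ where $b$ is $0$ and with $u$ where $b$ is $1$. Thus $\pi_x(y(x,u,b))=b$.

\begin{lem}\label{lem:avg}
Let $1\le D\le T$ and $M^D\ge8^T$. Let $S$ and $V$ be finite abelian groups, and let $\rho_s:[M]^T\to V$ be any maps, one for each $s\in S$. There are $x\in[M]^T$ and a subgroup $S'\le S$ with
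\[
\log[S:S']\le2^{-T}\log|V|
\]
that have the following property. For every $s'\in S'$ there are integers $k(s,u)$, for $s\in S$ and $u\perp x$, such that $\sum_{s,u}k(s,u)s=s'$ and
\[
\Phi(b)=\sum_{s,u}k(s,u)\,\rho_s(y(x,u,b))
\]
has degree less than $D$ on $\{0,1\}^T$.
\end{lem}

\begin{proof}
A {\it $j$-plane} is a subset of $[M]^T$ obtained by fixing all but $j$ coordinates. Let $W$ be the group of integer functions on $[M]^T$ with sum zero on every $1$-plane. Every integer function on $[M-1]^T$ extends to an element of $W$.

For $w=(w_s)\in W^S$, put $f_w=\sum_sw_s\rho_s$, and let $\Psi(w)$ list the sums of $f_w$ over all $D$-planes. There are $\eta=\binom TDM^{T-D}$ of these, so the kernel of the homomorphism $\Psi$ has index at most $|V|^\eta$. The homomorphism
\[
w\longmapsto\Bigl(\sum_sw_s(x)s\Bigr)_{x\in[M-1]^T}
\]
maps $W^S$ onto $S^{(M-1)^T}$. The image of $\ker\Psi$ has index at most $|V|^\eta$ and lies in the product of its coordinate projections. So for some $x$, the projection $S'=\{\sum_sw_s(x)s:w\in\ker\Psi\}$ satisfies
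\[
\log[S:S']\le\frac{\eta}{(M-1)^T}\log|V|\le\frac{4^T}{M^D}\log|V|\le2^{-T}\log|V|.
\]

Given $s'\in S'$, choose a corresponding $w\in\ker\Psi$ and put $k(s,u)=(-1)^Tw_s(u)$. If $\pi_x(y)=b$, then summing along each coordinate where $b$ is $0$ gives
\[
\sum_{u\perp x:\ y(x,u,b)=y}k(s,u)=(-1)^{|b|}w_s(y),
\]
where $|b|$ is the number of ones in $b$. The case $b=0$ yields $\sum_{s,u}k(s,u)s=s'$. The general case yields
\[
(-1)^{|b|}\Phi(b)=\sum_{\pi_x(y)=b}f_w(y).
\]
Sum this over any $D$ of the bits of $b$, keeping the others fixed. The right side becomes the sum of $f_w$ over a disjoint union of $D$-planes, which is zero. So every difference of $\Phi$ in $D$ distinct directions vanishes, and the multilinear expansion of $\Phi$ has no term of degree $D$ or more.
\end{proof}

\subsection{The inequalities}

\begin{thm}\label{thm:ineq}
For every prime $q$ and every $c$ there is an $r$ such that the following holds for $\Gamma=\Gamma_q$ when $N$ is large enough in terms of $c$. Every tuple in a finite nilpotent group of class at most $c$ and order prime to $q$ satisfies
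\begin{equation}\label{eq:main}
H(X_0)\le\frac{c}{2^{N}}H(X_0,X_\Nc)+\sum_{\Ac\in\Gamma}H(X_0|X_\Ac)+\sum_{\Ac\notin\Gamma}I(X_0;X_\Ac).
\end{equation}
\end{thm}

\begin{proof}
Put $\kappa=\varepsilon/(2c\delta)$ and $D=\lceil\kappa N\rceil$. For large $N$ we have $c\,\delta(D+1)+3\le\varepsilon N$. Define integers, for $j=c,\ldots,1$, by
\[
t_{c+1}=q,\qquad M_j=2^{\lceil3t_{j+1}/\kappa\rceil},\qquad t_j=t_{j+1}\log M_j.
\]
Let $\Sigma_j=\{0,1\}^{t_j}$, and for $j\le c$ identify $\Sigma_j$ with $[M_j]^{t_{j+1}}$. Take $r=|\Sigma_1|$, and identify $\Sigma_1$ also with the standard basis of $\F_q^r$. Each $y\in\Sigma_1^N$ then assigns values to the unknowns $Y_a$. Let $\Bc(y)$ be the set of parties whose equations hold at $y$. Clearly $\Bc(y)\notin\Gamma$.

By Lemma \ref{lem:layers}, it suffices to prove \eqref{eq:main} for a reduced tuple, with the coefficient $2^{-N}$ in place of $c2^{-N}$. Let $\chi:K\to S$ be its homomorphism, and put
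\[
V_j=\gamma_j(K)/(\gamma_j(K)\cap B)\gamma_{j+1}(K).
\]
Then $|V_j|=[\gamma_j(K)B:\gamma_{j+1}(K)B]$, so $\prod_{j=1}^c|V_j|=[K:B]$.

For $j=1,\ldots,c+1$ we construct a subgroup $S_j\le S$ and a map $\phi^j:\Sigma_1^N\to\Sigma_j^N$ that acts separately on each of the $N$ coordinates. Let $U_j(z)$ be the subgroup generated by $B$ and all $K_{\Bc(y)}$ with $\phi^j(y)=z$. We require that for every $s\in S_j$ there is a map $g_s:\Sigma_j^N\to K$ such that
\begin{enumerate}
\item[(a)] $g_s(z)\in U_j(z)$ and $\chi(g_s(z))=s$ for all $z$;
\item[(b)] $g_s$ is congruent to a $D$-local map modulo $\gamma_j(K)$.
\end{enumerate}
For $j=1$, take the identity map and $S_1=\bigcap_y\chi(K_{\Bc(y)})$. Condition (b) is empty here, and
\begin{equation}\label{eq:first}
\log[S:S_1]\le\sum_{\Ac\notin\Gamma}\log[S:\chi(K_\Ac)]=\sum_{\Ac\notin\Gamma}I(X_0;X_\Ac).
\end{equation}

\medskip
\noindent{\bf Claim 1.} {\it For $j\le c$, the construction can be continued with $S_{j+1}\le S_j$ and $\log[S_j:S_{j+1}]\le2^{-N}\log|V_j|$.}

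Write $g_s=P_sr_s$, where $P_s$ is $D$-local and $r_s$ takes values in $\gamma_j(K)$. Let $\rho_s$ be the image of $r_s$ in $V_j$. With $T=t_{j+1}N$, we have $\Sigma_j^N=[M_j]^T$, $\Sigma_{j+1}^N=\{0,1\}^T$ and $M_j^D\ge8^T$. Lemma \ref{lem:avg}, applied to $S_j$ and $V_j$, gives a point $x$ and a subgroup $S_{j+1}$ of the required index. Put $\phi^{j+1}=\pi_x\circ\phi^j$.

For $s'\in S_{j+1}$, take the integers $k(s,u)$ of that lemma and define
\[
g'(b)=\prod_{s,u}g_s(y(x,u,b))^{k(s,u)},
\]
with the factors in a fixed order. Each factor lies in $U_j(y(x,u,b))\le U_{j+1}(b)$, and $\chi(g'(b))=s'$. Since $\gamma_j(K)$ is central modulo $\gamma_{j+1}(K)$,
\[
g'(b)\equiv\prod_{s,u}P_s(y(x,u,b))^{k(s,u)}\cdot\prod_{s,u}r_s(y(x,u,b))^{k(s,u)}\pmod{\gamma_{j+1}(K)}.
\]
The first product is $D$-local on $\Sigma_{j+1}^N$. Indeed, the exponents do not depend on $b$, and each of the $N$ coordinates of $y(x,u,b)$ depends only on the same coordinate of $b$.

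The second product has image $\Phi(b)$ in $V_j$. This is a sum of functions that each depend on fewer than $D$ bits, hence on fewer than $D$ of the $N$ coordinates. Lift these juntas to $\gamma_j(K)$. The second product is then congruent to $P(b)\omega(b)$, with $P$ a $D$-local map and $\omega(b)\in B$. Since $B\le U_{j+1}(b)\cap\ker\chi$, the map $g'\omega^{-1}$ satisfies (a) and (b) at level $j+1$. This proves Claim 1.

\medskip
\noindent{\bf Claim 2.} {\it We have $S_{c+1}\le\chi(K_\Ac)$ for some $\Ac\in\Gamma$.}

Identify $\F_q$ with a subset of $\Sigma_{c+1}$, and follow each coordinate of $\phi^{c+1}$ by a retraction onto this subset. This gives maps $\phi_a:\Sigma_1\to\F_q$, which extend to linear forms on $\F_q^r$. For each vertex $v$, let $i(v)$ be the party whose equation says that $(\phi_a(Y_a))_a$ satisfies $v$. The sum of these equations is $0=1$, so the set $\Ac$ of these parties belongs to $\Gamma$.

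Suppose that $z\in\F_q^N$ satisfies $v$. Then $i(v)\in\Bc(y)$ whenever $\phi^{c+1}(y)=z$, so $U_{c+1}(z)\le K_{i(v)}$. For $s\in S_{c+1}$ the map $g_s$ is $D$-local, because $\gamma_{c+1}(K)=1$. Proposition \ref{pro:local}, applied to its restriction to $\F_q^N$, gives $s\in\chi(K_\Ac)$. This proves Claim 2.

\medskip
The two claims give $\log|S_1|\le2^{-N}\log[K:B]+H(X_0|X_\Ac)$. Adding \eqref{eq:first} completes the proof.
\end{proof}

For distinct primes $p$ and $q$, form $\Gamma_p$ and $\Gamma_q$ from the same graph, with the values of $r$ given by the theorem, on disjoint sets of parties. Let $\Gamma_{p,q}$ consist of the sets that contain a member of $\Gamma_p$ or of $\Gamma_q$. For fixed $p$, $q$ and $c$, each of these three structures has $n=\Theta(N)$ parties.

\begin{cor}\label{cor:lower}
Fix $c$ and distinct primes $p,q$, and let $N$ be large.
\begin{enumerate}
\item Every scheme for $\Gamma_q$ in a nilpotent group of class at most $c$ and order prime to $q$ has information ratio at least $2^N/(cn)=2^{\Omega(n)}$.
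\item Inequality \eqref{eq:main} with $\Gamma=\Gamma_{p,q}$ holds in all finite nilpotent groups of class at most $c$. Every scheme for $\Gamma_{p,q}$ in such a group has information ratio at least $2^N/(cn)=2^{\Omega(n)}$.
\end{enumerate}
\end{cor}

\begin{proof}
A nilpotent group is the direct product of a $q$-group and a group of order prime to $q$. All its subgroups split accordingly, so the entropic vector is the sum of two vectors. Apply Theorem \ref{thm:ineq} to the first with the parties of $\Gamma_p$, and to the second with the parties of $\Gamma_q$. In both cases, passing to $\Gamma_{p,q}$ can only increase the right side of \eqref{eq:main}. This proves the inequality in (2).

For a scheme, both sums in \eqref{eq:main} vanish, and $H(X_0,X_\Nc)\le\sum_{i\in\Nc}H(X_i)$. The bounds on the information ratio follow.
\end{proof}

Every access structure has a linear scheme of information ratio at most $2^n$, obtained by sharing the secret additively within each member of $\Gamma$. So these bounds are optimal up to the constant in the exponent.

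\section{Polynomial Representability of Finite Groups}
\label{sec:class}

We now show that every non-nilpotent group realizes some $\Gamma_{p,q}$ cheaply. The classification then follows.

\begin{lem}\label{lem:section}
A finite non-nilpotent group $G$ has a subgroup that maps onto a group $E=V\rtimes\langle t\rangle$, where $V\ne0$ is a vector space over $\F_q$ for a prime $q$, and $t$ has prime order $p\ne q$ and fixes no non-zero vector.
\end{lem}

\begin{proof}
For some prime $q$, the group $G$ has no normal $q$-complement. By Frobenius' normal complement theorem \cite[Chapter 5]{Is}, there are a $q$-subgroup $Q$ and a $p$-element $t_0$, with $p\ne q$, that normalizes $Q$ without centralizing it. Replacing $t_0$ by a power, we may assume that it acts with order $p$. A non-trivial automorphism of coprime order acts non-trivially on the Frattini quotient of $Q$ \cite[Chapter 3]{Is}. By Maschke's theorem, this quotient has a non-trivial irreducible quotient module $V$. Then $Q\langle t_0\rangle$ maps onto $V\rtimes C_p$.
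\end{proof}

\begin{pro}\label{pro:scheme}
Let $G$ be a finite group.
\begin{enumerate}
\item If the prime $q$ divides $|G|$, then $\Gamma_q$ has a $G$-scheme with shares of at most $\log|G|$ bits.
\item If $G$ is not nilpotent, the same holds for $\Gamma_{p,q}$, with $p,q$ as in Lemma \ref{lem:section}.
\end{enumerate}
\end{pro}

\begin{proof}
Write the equations in scalar unknowns, in the form $\sum_j\alpha_jY_j=\beta$.

(1) If there are $d$ unknowns, take $K=\F_q^d\times\F_q\le G^{d+1}$, with elements $(u,s)$. Let $K_0$ be given by $s=0$, and give each equation the subgroup $\sum_j\alpha_ju_j=\beta s$. Then $K_\Ac$ contains an element with $s=1$ exactly when the equations in $\Ac$ have a common solution. Since $K_0$ is normal of prime index, this is a scheme for $\Gamma_q$.

(2) Let there be $d$ unknowns over $\F_q$ and $d'$ over $\F_p$. Take
\[
K=\{(v_1t^s,\ldots,v_dt^s,t^{u_1},\ldots,t^{u_{d'}}):v_j\in V,\ s,u_j\in\F_p\}\le E^{d+d'},
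\]
and let $K_0$ be given by $s=0$. An equation over $\F_p$ receives the subgroup $\sum_j\alpha_ju_j=\beta s$, of index at most $p$.

Fix $0\ne v_0\in V$. Since $t-1$ is invertible on $V$, the operator $1+t+\cdots+t^{p-1}$ is zero, so every element $vt\in E$ has order $p$. An equation over $\F_q$ receives the preimage of $\langle(\beta v_0)t\rangle$ under the homomorphism
\[
K\to E,\qquad(v_1t^s,\ldots,v_dt^s,\ldots)\mapsto\Bigl(\sum_j\alpha_jv_j\Bigr)t^s.
\]
This subgroup has index at most $|V|$. An element with $s=1$ lies in it exactly when $\sum_j\alpha_jv_j=\beta v_0$.

A system of these last equations is solvable in $V$ exactly when the original system is solvable in $\F_q$. In one direction multiply a solution by $v_0$, and in the other apply a linear form that takes $v_0$ to $1$. Hence $K_\Ac$ contains an element with $s=1$ exactly when $\Ac\notin\Gamma_{p,q}$. Finally, Lemma \ref{lem:section} lets us pass to preimages in $G^{d+d'}$, which changes no index.
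\end{proof}

\begin{thm}\label{thm:class}
Let $G$ and $R$ be finite groups, with $R$ nilpotent.
\begin{enumerate}
\item If $G$ is nilpotent and every prime dividing $|G|$ divides $|R|$, then $R$ polynomially represents $G$. The $R$-schemes can be taken to be linear.
\item Otherwise, for infinitely many $n$ there is an access structure on $n$ parties that has a $G$-scheme with shares of at most $\log|G|$ bits, while all its $R$-schemes have information ratio $2^{\Omega(n)}$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Take a $G$-scheme of size $\sigma$. The class and exponent of its group are at most those of $G$, and $n+H(X_0,X_\Nc)+2\le\sigma+1$. Theorem \ref{thm:rep} gives a scheme for the same access structure in an abelian group $A$ of bounded exponent, with $\log|A|\le\sigma^{O(1)}$ and $[A:A_0]=[K:K_0]$. A prime $p$ dividing this index divides $|G|$, and hence $|R|$. Proposition \ref{pro:linear} gives a $C_p$-scheme of size $\sigma^{O(1)}$, and this is an $R$-scheme. All constants depend only on $G$.

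(2) Let $c\ge1$ bound the class of $R$. If $G$ is not nilpotent, use $\Gamma_{p,q}$ with $p,q$ from Lemma \ref{lem:section}. If a prime $q$ divides $|G|$ but not $|R|$, use $\Gamma_q$. In either case Proposition \ref{pro:scheme} gives the $G$-scheme, and Corollary \ref{cor:lower} gives the lower bound.
\end{proof}

This yields the counterpart of Theorem \ref{thm:tmo} for any number of parties.

\begin{cor}
A finite group $G$ is polynomially abelian representable if and only if it is nilpotent. In that case it is polynomially represented by the cyclic group whose order is the product of the primes dividing $|G|$. If $G$ is not nilpotent, then for every $c$ some subgroup of a power of $G$ has an entropic vector outside the closed convex cone generated by the nilpotent groups of class at most $c$.
\end{cor}

\begin{proof}
For nilpotent $G$, apply Theorem \ref{thm:class}(1). For non-nilpotent $G$, the schemes of Proposition \ref{pro:scheme}(2) have size $O(n)$. Corollary \ref{cor:lower}(2) with $c=1$ shows that all abelian schemes for the same structures have size $2^{\Omega(n)}$. For any $c$ and large $N$, the $G$-scheme for the corresponding $\Gamma_{p,q}$ violates \eqref{eq:main}, while that inequality is linear and so holds on the whole closed cone.
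\end{proof}

\section{Conclusions}

For secret sharing over the powers of a fixed finite group, nilpotency separates a gain in size over abelian groups that is at most polynomial from one that is exponential. Up to polynomial overhead, a nilpotent group is determined by the primes dividing its order. The exponential lower bounds known for linear schemes extend to every fixed nilpotency class, also for long secrets.

Three questions remain open. The exponent in Theorem \ref{thm:rep} grows with the class, and our lower bounds also need the class to be bounded: do similar results hold for all nilpotent groups at once? Theorem \ref{thm:rep} controls size: is the information ratio in bounded class also polynomially related to the best abelian ratio? Finally, how are the non-nilpotent groups ordered? For instance, we do not know whether $S_3$ polynomially represents $C_5$.

\end{document}
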